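\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{On the Connected Components of\\ Isospectral Palindromic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when two solutions of a palindromic inverse eigenvalue problem can be deformed into each other without changing the spectrum or leaving the structure. For regular $*$-(anti)-palindromic systems of any size, degree and Jordan structure, the sign characteristic and the inertia on the unit circle are the only obstructions. For real $\top$-palindromic systems of even degree with simple eigenvalues there is exactly one further obstruction. It can occur only when there is no real eigenvalue and $Q(1)$, $Q(-1)$ are definite, and it is the homotopy class of the path $Q(x)$, $-1\le x\le1$, in $GL_n(\R)$. The number of components is given explicitly. The results are applied to model updating with no spillover and to stability domains. In particular, the strongly stable gyroscopic systems with $n$ degrees of freedom and positive definite mass form $\binom{n}{\lfloor n/2\rfloor}$ domains for odd $n$, and a Catalan number more for even $n$.
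\end{abstract}

\section{Introduction}

We study $\star$-(anti)-palindromic systems
\begin{equation}\label{pal}
Q(\lambda)=\sum_{j=0}^d\lambda^jC_j,\qquad C_j^\star=\epsilon C_{d-j},\qquad \epsilon=\pm1,
\end{equation}
with $n\times n$ coefficients, where $\star=*$ for complex and $\star=\top$ for real matrices. All systems are regular, in the sense that $\det Q\not\equiv0$, and the eigenvalues $0$ and $\infty$ are allowed. For $\star=*$, multiplication by $\imath$ changes the sign of $\epsilon$. For $\star=\top$ we treat only $\epsilon=1$. So $\epsilon=1$ from now on. The origin of these systems in vibration analysis is described in \cite{MMMM}.

For real $\theta$ the matrix $\widehat Q(\theta)=e^{-\imath d\theta/2}Q(e^{\imath\theta})$ is Hermitian, and its eigenvalues can be chosen analytic in $\theta$. The orders of their zeros are the partial multiplicities of the unimodular eigenvalues of $Q$. The signs of the leading Taylor coefficients form the \emph{sign characteristic} \cite{GLR80,MNTX,BN}. We call two systems \emph{isospectral} if they have the same eigenvalues, partial multiplicities and sign characteristic, and the same inertia of $\widehat Q(\theta)$ for every $\theta$.

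Much is known about constructing systems with given spectral data. Cai and Qian \cite{CQ}, following Chu and Xu \cite{CX}, express a quadratic palindromic system through a standard pair and a parameter matrix. They use this to solve inverse problems with prescribed eigenpairs and to update models with no spillover; see also \cite{ZCLP,ZWM}. Spectral decompositions in higher degree are given in \cite{AT,ZYL}, and the Jordan structures of $\top$-palindromic systems are studied in \cite{BM,DDMP}. In the parametric solutions, the parameters are subject to quadratic equations and a nonsingularity condition, and the shape of the resulting set is not determined.

This shape decides what can be reached by continuation from a known model. It limits, for example, the structure preserving isospectral flows of \cite{GPFC,CD}. It also underlies the classification of stability domains, which was carried out for first order Hamiltonian systems by Gelfand and Lidskii \cite{GL} and is studied for complex equations of higher order, by means of an index, in \cite[Chapter 13]{GLR05}. We therefore consider the following isospectral deformation problem.

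\medskip
{\em \textbf{IDP}: Given two systems of the form \eqref{pal}, decide whether they are joined by a continuous path of such systems with constant eigenvalues and partial multiplicities.}
\medskip

For $\star=*$ we show that the answer is yes exactly when the two systems are isospectral (Theorem~\ref{thm:complex}). There is no restriction on $n$, $d$ or the Jordan structure.

For real systems this statement is false, and our main result says precisely how it fails. Let $d$ be even, let $n\ge2$, and let the eigenvalues be simple. The real isospectral set is connected unless $Q$ has no real eigenvalue and both $Q(1)$ and $Q(-1)$ are definite. In that case its components are classified by the homotopy class of the path $Q(x)$, $-1\le x\le1$, of nonsingular real matrices, and we count them (Theorem~\ref{thm:real}). For $n\ge3$ the new invariant has two values. It corresponds to the choice of a lift to the spin group. As far as we know, neither classification has been given before for $d\ge2$.

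Both proofs remove one row and one column at a time, and rest on the fact that the possible principal minors of order $n-1$ form a convex set. Induction along principal minors is the idea of the Gelfand--Tsetlin system \cite{GS}, and the deflation we use is the passage to the zero dynamics in control theory. The treatment of real systems with $n=2$ is modelled on Brockett's classification of real rational functions by the Cauchy index \cite{Br}.

Section~\ref{sec:pre} sets up the spectral decomposition and the deflation. The IDP is solved for $*$-palindromic systems in section~\ref{sec:complex} and for real systems in section~\ref{sec:real}. Section~\ref{sec:app} applies the results to model updating and to stability domains. Examples and concluding remarks follow in sections~\ref{sec:ex} and \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

``Connected'' always means path connected. We write $i_+$ and $i_-$ for the positive and negative inertia indices, $F^\#(t)=F(\bar t)^*$, and $\Pi_k$ for the $k\times k$ reversal matrix. The following elementary fact is used repeatedly. If a continuous map onto a connected space has connected fibres, and has a continuous section near every point of that space, then its domain is connected.

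\subsection{Spectral decomposition}

Choose $\theta_0$ with $\widehat Q(\theta_0)$ nonsingular, and put
\begin{equation}\label{cayley}
\begin{split}
P(t)&=(1+t^2)^{d/2}\,\widehat Q(\theta_0-\pi+2\arctan t)\\
&=\sum_{j=0}^de^{\imath(j-d/2)(\theta_0-\pi)}(1+\imath t)^j(1-\imath t)^{d-j}C_j .
\end{split}
\end{equation}
This Cayley transformation is a real linear bijection onto the Hermitian matrix polynomials of degree at most $d$. The leading coefficient of $P$ is $\widehat Q(\theta_0)$, and partial multiplicities, signs and inertias are preserved. We work with $P$.

Let $N=dn$ and $J=\diag(\sigma_1,\dots,\sigma_n)$ with $\sigma_i=\pm1$. A \emph{pair} $(T,H)$ consists of $N\times N$ matrices with $H=H^*$ nonsingular and $HT=T^*H$. Put $[x,y]=y^*Hx$ and $L(t)=H(t-T)$. Orthogonal complements refer to $[\cdot,\cdot]$. The set of \emph{frames} is
\[
\cF(T,H,J)=\{U\in\C^{N\times n}\mid U^*HT^jU=0\ (0\le j\le d-2),\ U^*HT^{d-1}U=J\}.
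\]
The matrices $X=U^*H$ and $S=H^{-1}$ play the roles of the eigenvector matrix and the parameter matrix in \cite{CX,CQ}. Define
\[
P_U(t)=\big(U^*H(t-T)^{-1}U\big)^{-1},\qquad \pi_\pm(t)=i_\pm(L(t))-a_\pm,
\]
where $a_\pm=i_\pm(-\Pi_{d-1}\otimes J)$. For real $t$ we have $\pi_+(t)+\pi_-(t)+\dim\ker(t-T)=n$.

We use two results from \cite{GLR80} and \cite[Chapters 5 and 12]{GLR05}. First, the inverse of a Hermitian polynomial of degree $d$ with nonsingular leading coefficient has the form $U^*H(t-T)^{-1}U$ for some pair of order $N$. Second, the partial multiplicities and signs of $L$, which are invariant under analytic congruence, determine the pair up to $(T,H)\mapsto(G^{-1}TG,G^*HG)$.

\begin{Lemma}\label{lem:sd}
\begin{enumerate}
\item[(i)] For a frame $U$, $P_U$ is a Hermitian polynomial of degree $d$ with leading coefficient $J$, and it depends continuously on $(U,T,H)$. It has the partial multiplicities and signs of $L$, and $i_\pm(P_U(t))=\pi_\pm(t)$.
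\item[(ii)] Every Hermitian polynomial with these properties equals $P_U$ for some frame $U$.
\item[(iii)] A frame $U$ extends to a continuous choice of frames for all nearby pairs. If $d$ is even, $U$ is real and the pairs have purely imaginary entries, the choice can be made real.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $K=[U,\dots,T^{d-2}U]$ and $W=[K,T^{d-1}U]$. The matrix $W^*HW$ is block antitriangular with antidiagonal blocks $J$, so $W$ is nonsingular. Hence $\sum_{j\le d}T^jUB_j=0$ for a unique monic $B(t)=\sum_{j\le d} t^jB_j$. With $Y(t)=\sum_{i<j}t^{j-1-i}T^iUB_j$ we get $UB(t)=(t-T)Y(t)$ and $U^*HY(t)=J$. Thus $P_U=BJ$. Moreover $[K,Y(t)]$ is unimodular and
\[
[K,Y]^\#L\,[K,Y]=\diag(K^*LK,\ JP_UJ),
\]
where $K^*L(t)K$ is block antitriangular with antidiagonal blocks $-J$. This proves (i). Part (ii) follows from (i) and the two quoted results, by expanding the inverse at infinity.

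Since $HW$ is nonsingular, the matrices $\dot U^*HT^jU$, $0\le j<d$, can be prescribed arbitrarily by the choice of $\dot U$. So the equations defining $\cF$ have a surjective derivative, and the implicit function theorem gives (iii). In the real case the same argument applies, the $j$th equation being real for odd $j$ and purely imaginary for even $j$.
\end{proof}

We call the pair \emph{$J$-admissible} if
\begin{enumerate}
\item[(A1)] $H$ has the inertia of $\Pi_d\otimes J$;
\item[(A2)] $\dim\ker(z-T)\le n$ for all nonreal $z$;
\item[(A3)] $\pi_+(t)\ge0$ and $\pi_-(t)\ge0$ for all real $t$.
\end{enumerate}
A pair that has a frame is admissible. By (A1), $(\pi_+,\pi_-)$ is the inertia of $J$ near $+\infty$ and of $(-1)^dJ$ near $-\infty$.

\subsection{Deflation}

Put $\sigma=\sigma_n$ and $J'=\diag(\sigma_1,\dots,\sigma_{n-1})$. Let $u$ satisfy
\begin{equation}\label{u}
[T^ju,u]=0\quad(0\le j\le d-2),\qquad [T^{d-1}u,u]=\sigma .
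\end{equation}
The span of $u,\dots,T^{d-1}u$ is nondegenerate and has the inertia of $\sigma\Pi_d$. Let $V_u$ be its orthogonal complement, $H_u$ the restriction of the form to $V_u$, and $T_u$ the compression of $T$ to $V_u$. Denote by $\pi'_\pm$ the functions $\pi_\pm$ of $(T_u,H_u,J')$.

\begin{Lemma}\label{lem:defl}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] The frames with last column $u$ are the matrices $U=[U',u]$ with $U'\in\cF(T_u,H_u,J')$. The polynomial $P_{U'}$ is the leading principal submatrix of $P_U$ of order $n-1$.
\item[(ii)] For $z\in\C$ and $t\in\R$,
\begin{gather*}
\dim\ker(z-T_u)=\dim\{x\in u^\perp\mid (z-T)x\in\C u\},\\
\pi'_\pm(t)=i_\pm\big(L(t)|_{u^\perp}\big)-a_\pm .
\end{gather*}
\end{enumerate}
\end{Lemma}

\begin{proof}
For $v\in V_u$, the vector $Tv$ is orthogonal to $u,\dots,T^{d-2}u$, so $Tv-T_uv\in\C u$. Hence $[T^jv,w]=[T_u^jv,w]$ for $v,w\in V_u$ and $j<d$. The other columns of a frame lie in $V_u$, so the first claim follows. For $v=(t-T_u)^{-1}U'\xi$ we have $(t-T)v=U'\xi+\alpha u$ for some $\alpha$. Computing $U^*Hv$ in two ways gives
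\[
P_U^{-1}\begin{bmatrix}\xi\\ \alpha\end{bmatrix}=\begin{bmatrix}P_{U'}^{-1}\xi\\0\end{bmatrix},
\]
which proves the second claim.

For (ii), write $u^\perp=V_u\oplus{\rm span}(u,\dots,T^{d-2}u)$. The form $[(z-T)x,y]$ is block diagonal for this sum. Its first block is $H_u(z-T_u)$, and its second is antitriangular with antidiagonal entries $-\sigma$. Now compare nullities and inertias.
\end{proof}

\subsection{The convex set of minors}

Let $(T,H)$ be $J$-admissible. Let $\chi$ and $\psi$ be the characteristic and minimal polynomials of $T$. Both are real. Since $\chi$ divides $\psi^n$, the number $e=\deg\psi-d$ is nonnegative. Put
\[
R(t)=\psi(t)H(t-T)^{-1},\qquad h_u(t)=u^*R(t)u .
\]
The Hermitian matrix polynomial $R$ vanishes nowhere. Condition \eqref{u} says that $h_u$ has leading term $\sigma t^e$. Since $R(z)(z-T)=0$ at an eigenvalue $z$, the condition $R(z)u\neq0$ implies $u\notin\range(z-T)$.

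For real $t$ with $\psi(t)\ne0$, let $\rho(t)=\pi_+(t)$ if $\psi(t)>0$, and $\rho(t)=\pi_-(t)$ otherwise. Let $E_+$ consist of the points with $\rho(t)=n$ and the real eigenvalues $\tau$ with $R(\tau)\succeq0$. Let $E_-$ consist of the points with $\rho(t)=0$ and the real eigenvalues with $R(\tau)\preceq0$. A real polynomial has the \emph{right signs} if it is positive on $E_+$ and negative on $E_-$. Define
\[
\cC=\{h\in\R[t]\mid h\text{ has leading term }\sigma t^e\text{ and the right signs}\}.
\]
Label the points of $E_\pm$ by $\pm$, the point $+\infty$ by $\sigma$, and the point $-\infty$ by $(-1)^e\sigma$. Let $s$ be the number of changes of label along the extended real line. Then $s\equiv e\pmod2$.

\begin{Lemma}\label{lem:C}
\begin{enumerate}
\item[(i)] The sets $E_\pm$ are closed, and $s\le e$. For every $j\ge0$ some polynomial with leading term $\sigma t^{s+2j}$ has the right signs. In particular $\cC$ is nonempty, convex, and open among the polynomials with leading term $\sigma t^e$.
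\item[(ii)] Let $n\ge2$, $h_u\in\cC$, and $u\notin\range(\tau-T)$ for all real eigenvalues $\tau$. Then $(T_u,H_u,J')$ satisfies {\rm(A1)} and {\rm(A3)}.
\item[(iii)] If $U$ is a frame and $x^*Jx=\sigma$, then $\pm h_{Ux}\ge0$ on $E_\pm$, strictly except possibly at eigenvalues.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\tau$ be a real eigenvalue. By (A3) we may discard, from the analytic eigenvalue branches of $L(t)$, $a_+$ that are positive at $\tau$ and $a_-$ that are negative at $\tau$. Call the remaining ones $\mu_1,\dots,\mu_n$, and put $f_i=\psi/\mu_i$. Since $R=\psi HL^{-1}H$, the $f_i$ are analytic at $\tau$, and $R(\tau)$ is congruent to $\diag(f_1(\tau),\dots,f_n(\tau),0)$. For $t\ne\tau$ near $\tau$, $\rho(t)$ is the number of positive $f_i(t)$. It follows that $E_+$ and $E_-$ are closed. They are disjoint, and each is a finite union of points and intervals.

Set $\rho(\tau)=n$ if $\tau\in E_+$, $\rho(\tau)=0$ if $\tau\in E_-$, and $\rho(\tau)=\rho(\tau-0)$ otherwise. Each $f_i$ contributes at most its order of vanishing to the variation of $\rho$ at $\tau$. These orders add up to the order of $\psi^n/\chi$ at $\tau$. So the total variation of $\rho$ is at most $\deg(\psi^n/\chi)=ne$.

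A change of label between two finite points costs variation $n$. A change between a finite point and $\pm\infty$ costs at least $1$, because $\rho(+\infty)=i_+(J)$, $\rho(-\infty)=i_+((-1)^eJ)$, and $\sigma$ is an entry of $J$. If $s\ge2$, we obtain $n(s-2)+2\le ne$, so $s\le e$ by parity. If $s\le1$, parity alone suffices.

The labelled sets, with $\pm\infty$ included, are closed and disjoint. Choose one point $\xi_i$ in each gap where the label changes. Then $\sigma(t^2+1)^j\prod_{i=1}^s(t-\xi_i)$ has the right signs. Convexity and openness are clear.

(ii) Condition (A1) is immediate. For (A3) we use Lemma~\ref{lem:defl}(ii). At an eigenvalue $\tau$, the kernel of $L(\tau)$ is not contained in $u^\perp$, so $\pi'_\pm(\tau)=\pi_\pm(\tau)$. At any other real $t$, the hyperplane $u^\perp$ is the $L(t)$-orthogonal complement of $y=(t-T)^{-1}u$, and $y^*L(t)y=h_u(t)/\psi(t)$. Restriction to $u^\perp$ lowers $i_+$ by one if this number is nonnegative, lowers $i_-$ by one if it is nonpositive, and changes nothing else. The right signs say exactly that an index $\pi_\pm(t)=0$ is never lowered.

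(iii) This follows from $h_{Ux}=\psi\,x^*P_U^{-1}x$ and Lemma~\ref{lem:sd}(i).
\end{proof}

\section{Solving the IDP for $*$-palindromic systems}\label{sec:complex}

\begin{Theorem}\label{thm:complex}
Two regular $*$-palindromic systems with the same $n$ and $d$ are joined by a path of $*$-palindromic systems with constant eigenvalues and partial multiplicities if and only if they are isospectral.
\end{Theorem}

The proof needs two lemmas. For a $J$-admissible pair, let $\cC^\circ$ be the set of $h\in\cC$ that vanish at no nonreal eigenvalue of $T$. The excluded set is empty if $e\le1$, and otherwise has real codimension at least two. So $\cC^\circ$ is nonempty and connected. Put
\[
\cU=\{u\in\C^N\mid h_u\in\cC^\circ,\ R(z)u\neq0\text{ for every eigenvalue }z\text{ of }T\}.
\]

\begin{Lemma}\label{lem:U}
The set $\cU$ is nonempty and connected.
\end{Lemma}

\begin{proof}
The polynomial $h_u$ and the numbers $[T^ju,u]$, $j<\deg\psi$, determine each other linearly. If $R(z)u\ne0$ at all eigenvalues, the vectors $T^ju$, $j<\deg\psi$, are independent. So $u\mapsto h_u$ is a submersion there. It suffices to show that the fibre of $\cU$ over each $h\in\cC^\circ$ is nonempty and connected.

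The equation $h_u=h$ says that $[(t-T)^{-1}u,u]$ and $h/\psi$ have the same principal parts. The fibre is therefore a product, with one factor for each real eigenvalue and one for each conjugate pair. Let $V_z$ be a root subspace, let $D=(T-z)|_{V_z}$, and let $D^k=0\neq D^{k-1}$.

For nonreal $z$, the factor consists of the $(a,b)\in V_z\times V_{\bar z}$ with $[D^ja,b]=c_j$ for $0\le j<k$, where $c_{k-1}\neq0$. Here $a$ ranges over the complement of the proper complex subspace $\ker D^{k-1}$. For each such $a$, the vector $b$ ranges over an affine subspace of codimension $k$. So this factor is nonempty and connected.

For real $z$, the factor consists of the $v\in V_z$ with $D^{k-1}v\neq0$ and $[D^jv,v]=c_j$ for $0\le j<k$. Equation $j$ involves $v$ only modulo $D^{k-j}V_z$. The conditions modulo $DV_z$ are
\[
R(z)v\neq0,\qquad v^*R(z)v=h(z).
\]
This Hermitian quadric is nonempty because $h$ has the right signs. It is connected, being a product of odd-dimensional spheres and convex sets. For $1\le i<k$, replacing $v$ by $v+D^iw$ changes $[D^{k-1-i}v,v]$ by $2\,{\rm Re}[w,D^{k-1}v]$, which is a nonzero real linear functional of $w$. The factor is thus a tower of affine bundles over the quadric, and is nonempty and connected.
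\end{proof}

\begin{Lemma}\label{lem:F}
If $(T,H)$ is $J$-admissible, then $\cF(T,H,J)$ is nonempty and connected.
\end{Lemma}

\begin{proof}
For $n=1$ we have $e=0$, $\cC=\{\sigma\}$ and $\cF=\cU$. Let $n\ge2$ and $u\in\cU$. By Lemma~\ref{lem:defl}(ii), $\dim\ker(z-T_u)$ is at most $1$ if $z$ is not an eigenvalue of $T$. At an eigenvalue it equals $\dim\ker(z-T)-1$, because $u$ lies in neither $\range(z-T)$ nor $\range(\bar z-T)$. Together with Lemma~\ref{lem:C}(ii), this shows that $(T_u,H_u)$ is $J'$-admissible.

By induction, the frames with last column $u$ form a nonempty connected set. Lemma~\ref{lem:sd}(iii), applied to $(T_u,H_u)$ in a continuous local basis of $V_u$, gives local sections over $\cU$. So the frames with last column in $\cU$ form a nonempty connected set.

Now let $U$ be any frame and $z$ an eigenvalue. The columns of the matrices $T^jU$ span $\C^N$, and $R(z)T=T^*R(z)=zR(z)\neq 0$ if $z\ne0$, while $R(0)T=T^*R(0)=0$ if $z=0$. In both cases $U^*R(z)U=0$ would force $R(z)=0$, so $U^*R(z)U\neq0$. Hence some $x$ with $x^*Jx=\sigma$ has $h_{Ux}(z)\neq0$ at all eigenvalues. By Lemma~\ref{lem:C}(iii), $Ux\in\cU$. The group of $J$-unitary matrices is connected and contains a matrix $G$ with last column $x$. So $U$ is joined to the frame $UG$, whose last column lies in $\cU$.
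\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Apply \eqref{cayley} to both systems, with the same $\theta_0$. Along a path as in the theorem, the inertia is constant at each point that is not an eigenvalue. The companion pair $(T,H)$ varies continuously. The signs of the blocks of size $k$ at $\tau$ are given by the inertia of $[(T-\tau)^{k-1}x,y]$ on $\ker(T-\tau)^k$. This form has constant rank, so the signs are constant too. Hence the systems are isospectral.

Conversely, let the systems be isospectral. Since $GL_n(\C)$ is connected, paths of congruences bring both leading coefficients to the same $J$. Now apply Lemma~\ref{lem:sd}(ii) and Lemma~\ref{lem:F}.
\end{proof}

\section{Solving the IDP for real systems}\label{sec:real}

In this section $d=2q$, and $Q$ is a real $\top$-palindromic system with simple eigenvalues. Then $\pm1$ are not eigenvalues, since they could only be roots of $\det Q$ of even multiplicity. Let $\cI$ be the set of real $\top$-palindromic systems isospectral to $Q$. By the easy half of Theorem~\ref{thm:complex}, the IDP asks for the components of $\cI$.

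Suppose that $Q$ has no real eigenvalue ($0$ included) and that $Q(\pm1)$ are definite. Join the two ends of the path $Q(x)$, $-1\le x\le1$, to $I$ or $-I$ by segments of definite matrices. The homotopy class of the resulting path in $GL_n(\R)$ is the \emph{winding class} of $Q$. It is locally constant. Two such classes with the same ends differ by an element of the fundamental group, which is $\mathbb Z$ for $n=2$ and $\mathbb Z/2$ for $n\ge3$.

Let $r$ be the largest number of sign alternations among definite values of $\widehat Q(\theta)$, $0\le\theta\le\pi$, with $r=0$ if there are no such values. Each alternation uses at least $n$ eigenvalues in the upper half circle, so $r\le q$. If $r=q$, then all eigenvalues are unimodular and $Q(\pm1)$ are definite.

\begin{Theorem}\label{thm:real}
Let $n\ge2$, and let $Q$ be a real $\top$-palindromic system with $d=2q$ and simple eigenvalues.
\begin{enumerate}
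\item[(i)] If $Q$ has a real eigenvalue, or if one of $Q(1)$, $Q(-1)$ is indefinite, then $\cI$ is connected.
\item[(ii)] Otherwise, two systems in $\cI$ lie in the same component if and only if they have the same winding class. The number of components is
\[
q-r+1\quad\text{for }n=2,\qquad\min\{2,\,q-r+1\}\quad\text{for }n\ge3 .
\]
\end{enumerate}
\end{Theorem}

\subsection{Real frames}

Take $\theta_0=\pi$ in \eqref{cayley}. Then $Q$ is real if and only if $\overline{P(\bar t)}=P(-t)$, and
\[
P(\imath y)=(1+y)^d\,Q\Big(\frac{1-y}{1+y}\Big).
\]
So real eigenvalues of $Q$ become \emph{imaginary} eigenvalues of $P$, by which we mean those on the imaginary axis. The matrices $Q(1)$ and $Q(-1)$ become $P(0)$ and, up to sign, the leading coefficient. When $J$ is definite we assume $J=I$, changing the sign of $P$ if necessary.

Call a pair \emph{real} if $T$ and $H$ have purely imaginary entries. Then $\chi$ is even, and $h_u$ is even for real $u$ when $\psi=\chi$. If the spectrum is simple, there is an eigenbasis $v_z$ with $\overline{v_z}=v_{-\bar z}$, in which $[v_z,v_{\bar z}]$ equals $\pm1$ for real $z$ and $\imath$ for ${\rm Im}\,z>0$. Such bases can be chosen continuously along paths of pairs. They show that the eigenvalues and signs determine a real pair up to a real change of basis. Since the companion realization of $P$ can be taken real, $U\mapsto P_U$ maps
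\[
\cG=\cG(T,H,J)=\{UG\mid U\in\cF(T,H,J)\text{ real},\ G\in GL_n(\R)\}
\]
onto $\cI$, for one fixed real pair. We call the elements of $\cG$ frames as well.

\begin{Lemma}\label{lem:sec}
Let $(T,H)$ be real and $J$-admissible, with $T$ nonderogatory. Let $\cC_\R$ be the set of even polynomials in $\cC$. Then $\cC_\R$ and $\cG$ are nonempty, and there is a continuous map $h\mapsto u(h)$ from $\cC_\R$ to $\R^N$ with $h_{u(h)}=h$. For $n\ge2$, the deflated pair $(T_h,H_h)$ of $u(h)$ is real, $J'$-admissible and nonderogatory, with characteristic polynomial $\sigma h$.
\end{Lemma}

\begin{proof}
Since $L(-t)=\overline{L(t)}$ and $R(-t)=\overline{R(t)}$ for real $t$, the sets $E_\pm$ are symmetric about $0$. Averaging $h(t)$ and $h(-t)$ shows that $\cC_\R\neq\emptyset$.

Fix a real cyclic vector $v$, and put $\eta=h/h_v$. At each eigenvalue $R$ has rank one and $h_v\neq0$. So $\eta$ is analytic near the spectrum, and positive at real eigenvalues. Define $\gamma=\sqrt\eta$ near the real eigenvalues, $\gamma=\eta$ near those in the upper half-plane, and $\gamma=1$ near those in the lower half-plane. Then $\gamma^\#(t)=\gamma(-t)$ and $\gamma\gamma^\#=\eta$. So $u=u(h)=\gamma(T)v$ is real, and $h_u\equiv\eta h_v=h$ modulo $\chi$. This gives $h_u=h$. For $n=1$, $u$ is a frame.

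Let $n\ge2$. We have $u\notin\range(z-T)$ at all eigenvalues with ${\rm Im}\,z\le0$. By Lemma~\ref{lem:defl}(ii), $\dim\ker(z-T_h)\le1$ for ${\rm Im}\,z\le0$, and hence for all $z$ by selfadjointness. By Lemma~\ref{lem:C}(ii) the deflated pair is admissible. It is real because $V_u$ is closed under conjugation. By induction it has a real frame $U'$, so $U=[U',u]\in\cG$. Finally $h=\chi\det P_{U'}/\det P_U=\sigma\det(t-T_h)$.
\end{proof}

From now on $T$ has simple eigenvalues. For $n\ge2$ and $h\in\cC_\R$, put
\[
\cE_h=\{[U',u(h)]\mid U'\in\cG(T_h,H_h,J')\}\subset\cG .
\]
These sets are nonempty. By Lemma~\ref{lem:sd}(iii), every point of $\cE_h$ lies on a continuous local section $h\mapsto U(h)\in\cE_h$. Squarefree polynomials are dense in $\cC_\R$, and for them $T_h$ has simple eigenvalues.

Let $Z(T)$ be the group of real matrices that commute with $T$ and preserve $[\cdot,\cdot]$. It acts on $\cG$ without changing $P_U$. It is a product of a circle for each pair of real eigenvalues, a group $\C\setminus\{0\}$ for each quadruple, and a group $\R\setminus\{0\}$ for each imaginary pair $\pm z$. Its component group is therefore generated by the \emph{flips} $\Phi_z$. Here $\Phi_z$ is $-1$ on the plane $V_z+V_{-z}$ and $+1$ on its orthogonal complement. A \emph{class} is a $Z(T)$-orbit of components of $\cG$. Two real cyclic vectors with the same $h_u$ differ by an element $\gamma(T)$ of $Z(T)$.

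Let $\cC_+$ be the open set of all $h\in\cC_\R$ that have a simple zero $\imath y$ with $y>0$.

\begin{Lemma}\label{lem:plus}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Every class meets $\cE_h$ for some squarefree $h$ coprime to $\chi$.
\item[(ii)] Let $J=I$ and $r<q$. Then $s\le e-2$, and $\cC_+$ is nonempty and connected. If $h_{Ux}$ has an imaginary zero for some real $x\ne0$, then the class of $U$ meets $\cE_h$ for some squarefree $h\in\cC_+$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $U\in\cG$, and let $x$ be real with $u=Ux$ satisfying \eqref{u}. Multiplying by a matrix of positive determinant, we may assume that $u$ is the last column of $U$ and that the other columns lie in $V_u$.

In eigenvector coordinates, the values of $h_u$ at the eigenvalues are fixed nonzero multiples of $|\alpha|^2$ for a real pair, of $\alpha\beta$ with real $\alpha,\beta$ for an imaginary pair, and of $\alpha\bar\beta$ for a quadruple. The variables belonging to different pairs or quadruples are independent. Each of these maps is open onto its image. So every $h\in\cC_\R$ close to $h_u$ equals $h_{\tilde u}$ for some real $\tilde u$ close to $u$. By Lemma~\ref{lem:sd}(iii), $\tilde u$ is the last column of a frame in the component of $U$. If $h$ is coprime to $\chi$, an element of $Z(T)$ maps this frame into $\cE_h$. By Lemma~\ref{lem:C}(iii), $h_u$ lies in the closure of $\cC_\R$, and (i) follows.

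(ii) Every real eigenvalue $\tau$ carries a label, namely its sign times the sign of $\chi'(\tau)$. Each labelled interval has the label of its finite ends. So $s$ is the number of adjacent pairs of real eigenvalues with equal signs. Split the $N_0$ real eigenvalues into maximal runs of equal sign. Each run has length at most $n$ by (A3). Hence
\[
s=N_0-\#\{\text{runs}\}\le N_0(1-1/n)\le d(n-1)=e .
\]
Equality would force $d$ runs of length $n$, that is, $r=q$. So $s\le e-2$. By Lemma~\ref{lem:C}(i) and averaging, the convex set $\cC'$ of even monic polynomials of degree $e-2$ with the right signs is nonempty. It follows that $\cC_+\neq\emptyset$.

Within $\cC_+$ we may first make $h$ squarefree, and then increase its largest zero $\imath y$ as far as we like. For $g_0,g_1\in\cC'$ and large $y$, the segment from $(t^2+y^2)g_0$ to $(t^2+y^2)g_1$ lies in $\cC_+$. So $\cC_+$ is connected.

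Finally, scale $x$ so that $h_{Ux}$ is monic, and let $h_{Ux}=(t^2+y^2)g$ with $y\ge0$. If $y=0$, then $P(0)$ is indefinite, so $0\notin E_\pm$. In either case $g$ lies in the closure of $\cC'$. So $h_{Ux}$ lies in the closure of $\cC_+$, and the argument for (i) applies.
\end{proof}

\subsection{An upper bound on the number of components}

\begin{Lemma}\label{lem:upper}
Let $(T,H)$ be real and $J$-admissible, with simple eigenvalues.
\begin{enumerate}
\item[(a)] If $T$ has an imaginary eigenvalue, there is only one class. If also $n\ge2$ and $J=I$, all flips induce the same permutation of the components of $\cG$.
\item[(b)] Suppose $T$ has no imaginary eigenvalue. If $n=1$, or $r=q$, or one of $J$, $P(0)$ is indefinite, then $\cG$ is connected.
\item[(c)] In the remaining case, every component of $\cG$ contains a $U$ with $x^\top P_U(\imath y)x=0$ for some real $x\neq0$ and $y\ge0$. If $n\ge3$, there are at most two components.
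\end{enumerate}
\end{Lemma}

\begin{proof}
For $n=1$, any two frames differ by a positive scalar and an element of $Z(T)$. Let $n\ge2$, and assume the lemma for $n-1$. Write $U\sim\widetilde U$ if two frames lie in the same component of $\cG$. The local sections give the following principle.
\begin{itemize}
\item[$(\dagger)$] If $\cE_h$ lies in a single class for every squarefree $h$ in a connected open subset of $\cC_\R$, then this class does not depend on $h$.
\end{itemize}

\emph{Step 1: sliding.} A squarefree $h\in\cC_+$ has the form $g\prod_{j=1}^l(t^2+c_j)$, where $0<c_1<\dots<c_l$ and $g$ has no imaginary zero. Let $\phi_j$ be $-1$ on the plane $\ker(T_h^2+c_j)$ and $+1$ on its orthogonal complement. By induction, these flips of $T_h$ generate a group that permutes the components of $\cE_h$ transitively.

Now move the $c_j$ inside $\cC_\R$, keeping them distinct and keeping the quadratic factors coprime to $g$. The $\phi_j$ remain defined and vary continuously. Cover the path by local sections, and switch sections only at points where $h$ is squarefree and $c_l>0$. At each switch, apply flips to the next section so that it passes through the required component of $\cE_h$. In this way any $U\in\cE_h$ is carried along the path to a frame $\widetilde U$, with
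\begin{equation}\label{slide}
U\sim\widetilde U,\qquad\phi_jU\sim\phi_j\widetilde U\quad(1\le j\le l).
\end{equation}
This works if $c_l>0$ throughout, and also if the path stops just after $c_l$ has passed through $0$.

\emph{Step 2: if $z$ is an imaginary eigenvalue of $T$, then $\phi_jU\sim\Phi_zU$ for all $j$ and all $U\in\cE_h$.} Let ${\rm Im}\,z>0$. Scaling all the $c_j$ by a common factor and using \eqref{slide}, we may assume $z^2+c_j=0$. Then $u(h)$ has zero component in $V_z$. Multiply its component in $V_{-z}$ by $\alpha\in[0,1]$, and call the result $u_\alpha$. All $u_\alpha$ satisfy \eqref{u}. For $\alpha>0$, $u_\alpha$ is the image of $u(h)$ under an element of $Z(T)$. So, by continuity, the deflated pairs have the squarefree characteristic polynomial $\sigma h$ for all $\alpha\in[0,1]$. Continuous eigenbases therefore carry $U$ along a path of frames $U_\alpha$ with last column $u_\alpha$. For $\alpha=0$, the plane $V_z+V_{-z}$ lies in $V_{u_0}$, and $T_{u_0}=T$ on it. Hence $\phi_jU_0=\Phi_zU_0$, which proves the claim.

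\emph{Step 3: if $P(0)$ is indefinite, then $\phi_jU\sim U$ for all $j$ and all $U\in\cE_h$.} A neighbourhood of $0$ is disjoint from $E_\pm$. Scale the $c_j$ until they are very small. Then subtract a common constant from them, until $c_l$ has just become negative. The path stays in $\cC_\R$. At its end each $\phi_j$ belongs to a pair of real eigenvalues, so it lies in a circle subgroup of $Z(T_h)$. Now use \eqref{slide}.

\emph{Step 4: the cases in which $T$ has an imaginary eigenvalue or $P(0)$ is indefinite.} By Steps 2 and 3, $\cE_h$ lies in a single class for every squarefree $h\in\cC_+$.

Let $J$ be indefinite. Order its entries so that $J'$ is indefinite if $n\ge3$. For squarefree $h\notin\cC_+$, the set $\cE_h$ is connected by (b) for $n-1$. So $(\dagger)$ on $\cC_\R$ and Lemma~\ref{lem:plus}(i) show that there is only one class.

Let $J=I$. Here $r<q$. For every $U$ there is a real $x\neq0$ such that $h_{Ux}$ has an imaginary zero. Indeed, $U^*R(z)U$ is real and of rank one at an imaginary eigenvalue $z$, and $U^*R(0)U$ is indefinite if $P(0)$ is. So $(\dagger)$ on $\cC_+$ and Lemma~\ref{lem:plus}(ii) show that there is only one class. By Step 2, all flips of $T$ act alike on some component. They commute and act transitively, so they act alike on every component. This proves (a).

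If $T$ has no imaginary eigenvalue, then $Z(T)$ is connected, and classes are components. So (b) holds whenever $P(0)$ is indefinite.

\emph{Step 5: the rest of} (b). The real pair $(T^{-1},-HT^{d-2})$ has the same set $\cG$. Its leading moment is $-U^*HT^{-1}U=P_U(0)^{-1}$, so it exchanges the roles of $J$ and $P(0)$. This settles the case of indefinite $J$. If $r=q$, then the principal submatrices $P_{U'}$ also have $q$ alternations. So $\cE_h$ is connected for every squarefree $h$, and $(\dagger)$ applies on $\cC_\R$.

\emph{Step 6: proof of} (c). Now $J=I$, $P(0)$ is definite, and $r<q$. Suppose that on some component $\cZ$ we always have $x^\top P_U(\imath y)x\neq0$. Let $\Omega$ be the set of all $h$ such that $\cE_h$ meets $\cZ$. It is nonempty and open. Principal submatrices inherit the property of $\cZ$, so no $h\in\Omega$ has an imaginary zero. For squarefree $h\in\Omega$, statement (c) for $n-1$ shows that the deflated pair falls under (b). So $\cE_h$ is connected and lies in $\cZ$.

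A local section at a limit point of $\Omega$ passes over a squarefree point of $\Omega$, and so lies in $\cZ$. Thus $\Omega$ is also closed, and $\Omega=\cC_\R$. This contradicts $\cC_+\neq\emptyset$, and the first claim is proved.

If $x^\top P_U(\imath y)x=0$, then $x'=P_U(\imath y)x$ satisfies $h_{Ux'}(\imath y)=0$. By Lemma~\ref{lem:plus}(ii), every component therefore meets $\cE_h$ for some squarefree $h\in\cC_+$. Let $n\ge3$. By (a) for $n-1$, the components that meet such an $\cE_h$ are those of $U$ and $\phi_jU$, for any one $U\in\cE_h$ and any one $j$. Near any point of $\cC_+$ we have a continuous section, and a continuous flip at a simple zero. So this set of at most two components is locally constant in $h$. Since $\cC_+$ is connected, it is constant.
\end{proof}

\subsection{The winding class}

Assume that we are in case (ii) of Theorem~\ref{thm:real}. Congruence with the inverse square root of the leading coefficient deforms $\cI$ onto its monic members, so we take $P$ monic. Then $P(0)$ has sign $(-1)^r$, and $P(\imath y)/y^d\to(-1)^qI$ as $y\to\infty$.

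\begin{Lemma}\label{lem:two}
For $n=2$, the components of $\cI$ are distinguished by their winding classes, and exactly $q-r+1$ consecutive classes occur.
\end{Lemma}

\begin{proof}
Write
\[
P=\begin{bmatrix}h&b\\b^\#&c\end{bmatrix},\qquad \deg b<d,\qquad b^\#(t)=b(-t),\qquad hc-bb^\#=\chi .
\]
Consider only $h\in\cC_\R$ coprime to $\chi$. This removes a set of codimension at least two from $\cC_\R$, and by Lemma~\ref{lem:plus}(i) no component of $\cI$ is lost.

For such $h$, the members of $\cI$ correspond to the solutions $b$ of $bb^\#\equiv-\chi\pmod h$. Solutions exist by Lemma~\ref{lem:sec}. They form one orbit of the group of all $\gamma$ modulo $h$ with $\gamma^\#(t)=\gamma(-t)=1/\gamma(t)$. The components of this orbit are therefore given by the signs of the real numbers $b(\imath y)$ at the distinct zeros $\imath y$, $y>0$, of $h$, and all choices of signs occur. A local section through a given $b$ is obtained by reducing $b\sqrt{-\chi/(bb^\#)}$ modulo the nearby polynomial, with the square root that is close to $1$ near the zeros of $h$.

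Let $\cC_l$ be the set of $h$ whose zeros on the positive imaginary axis are $l$ simple zeros $\imath y_1,\dots,\imath y_l$, in increasing order. Before the removal above, $\cC_l$ is the product of the convex set of the $y_j$ and the convex set of the cofactors. So it is connected. Here $s=2r$, so $h$ has at least $2r$ real zeros. Comparing the signs of $h$ at $0$ and at $\imath\infty$, we see that $\cC_l\neq\emptyset$ requires
\[
0\le l\le q-r,\qquad l\equiv q-r\pmod 2 .
\]
These conditions are also sufficient: multiply an even polynomial of degree $s$ with the right signs by factors $t^2+y_j^2$ and $t^4+1$.

For a word $\beta\in\{\pm1\}^l$, the systems with $h\in\cC_l$ and ${\rm sign}\,b(\imath y_j)=\beta_j$ form a connected set. Every component of $\cI$ contains one of these sets. If $\beta_j=\beta_{j+1}$, a local section at a point with $y_j=y_{j+1}$ joins this set to the set of the word with these two letters deleted. So every component contains the set of an alternating word, possibly the empty word.

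The winding class is that of the first row $(h,b)(\imath y)$ in $\R^2\setminus\{0\}$. This row crosses the vertical axis at $y_1,\dots,y_l$, in alternating directions. Up to a fixed sign it thus makes $\frac12\sum_j(-1)^j\beta_j$ turns. The two alternating words of length $l$ give $\pm l/2$. So different alternating words give different classes, and the values that occur are $-\frac{q-r}2,\ -\frac{q-r}2+1,\ \dots,\ \frac{q-r}2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Part (i), and part (ii) for $r=q$, follow from Lemma~\ref{lem:upper}(a),(b). The case $n=2$ is Lemma~\ref{lem:two}. Let $n\ge3$ and $r<q$. By Lemma~\ref{lem:upper}(c), it remains to show that both winding classes occur.

If $q-r$ is odd, the path joins $I$ and $-I$, so $n$ is even. The path is homotopic to a direct sum of plane rotations through odd multiples of $\pi$. Congruence with $\diag(-1,1,\dots,1)$ preserves $\cI$ and reverses the first rotation. This changes the class by an odd number of full turns.

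Let $q-r$ be even. Take an even monic $g$ of degree $s$ with the right signs. Its zeros are real and simple, so $g(0)$ has sign $(-1)^{s/2}$. The label of $0$ is $(-1)^{r(n-1)}=(-1)^{e/2}$. Hence $e-s$ is divisible by $4$, and it is positive by Lemma~\ref{lem:plus}(ii). So $h=(t^{e-s}+1)g\in\cC_\R$ is squarefree, has nonreal zeros, and has no imaginary zero.

For $U\in\cE_h$, the submatrix $P'=P_{U'}$ then falls under case (ii) with fewer than $q$ alternations. By induction on $n$, starting from Lemma~\ref{lem:two}, two choices of $U'$ give winding classes that differ by one full turn. Since $P'(\imath y)$ is always nonsingular, block elimination deforms the path $P_U(\imath y)$ into $\diag(P',\chi/h)(\imath y)$, through paths with definite ends. So the two resulting systems have different winding classes.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Model updating with no spillover}

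Let $Q$ be a quadratic $*$-palindromic system with $C_2$ nonsingular. Split its eigenvalues into replaced and retained ones, each set being closed under $\lambda\mapsto1/\bar\lambda$. We call $\widetilde Q$ an \emph{update} of $Q$ if $\widetilde Q^{-1}-Q^{-1}$ has no pole at the retained eigenvalues. This means that the retained eigenpairs and their block of the parameter matrix are unchanged, as in the updates of \cite[Theorem 4.1]{CQ}.

\begin{Corollary}
Let the Jordan chains of the replaced eigenvalues form $X_1\in\C^{n\times k}$, and assume $\det(X_1^*Q(\lambda)X_1)\not\equiv0$. Then any two isospectral $*$-palindromic updates of $Q$ are joined by a path of isospectral $*$-palindromic updates of $Q$.
\end{Corollary}

\begin{proof}
Choose $\theta_0$ so that $e^{\imath\theta_0}$ is neither an old nor a new eigenvalue, and so that $X_1^*\widehat Q(\theta_0)X_1$ is nonsingular. Write $P^{-1}=\sum_{i=1}^2U_i^*H_i(t-T_i)^{-1}U_i$, where the index $1$ belongs to the replaced eigenvalues. After a constant congruence, $U_1=[I_k\ \,0]$. The trailing block of order $n-k$ of $B=U_2^*H_2T_2U_2$ is then nonsingular, because it is the trailing block of the inverse of the leading coefficient of $P$. Let $B_0$ be its Schur complement in $B$.

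An update with the given spectral data replaces $(U_1,T_1,H_1)$ by $(\widetilde U_1,\widetilde T_1,\widetilde H_1)$, with $(\widetilde T_1,\widetilde H_1)$ fixed. The first frame equation forces $\widetilde U_1=[\Psi\ \,0]$ with $\Psi^*\widetilde H_1\Psi=H_1$. The only remaining condition is that $\Psi^*\widetilde H_1\widetilde T_1\Psi+B_0$ be nonsingular with a prescribed inertia.

Equivalently, $\range\left[\begin{smallmatrix}\Psi\\I\end{smallmatrix}\right]$ is a maximal neutral subspace of $\diag(\widetilde H_1,-H_1)$ on which $\diag(\widetilde H_1\widetilde T_1,B_0)$ has that inertia. By Lemma~\ref{lem:F}, all such subspaces form a connected open subset of the $k^2$-dimensional manifold of maximal neutral subspaces. Those not of the form $\range\left[\begin{smallmatrix}\Psi\\I\end{smallmatrix}\right]$ contain a neutral line of $\widetilde H_1$. They form a closed semialgebraic set of dimension at most $(2k-3)+(k-1)^2=k^2-2$, whose removal does not disconnect.
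\end{proof}

\subsection{Stability domains}

A real $\top$-palindromic system with $d=2q$ is \emph{strongly stable} if all its eigenvalues are unimodular and, at each of them, $\widehat Q'(\theta)$ is definite on $\ker\widehat Q(\theta)$. This is the usual criterion for stable boundedness of solutions \cite[Chapter 13]{GLR05}. It is an open condition. It excludes the eigenvalues $\pm1$, where the form of $\widehat Q'$ vanishes on real vectors.

List the eigenvalues with $0<\theta<\pi$ in increasing order and with multiplicity, and let $\varepsilon_1,\dots,\varepsilon_{qn}$ be their signs. The \emph{index} of $Q$ is the walk $p_0=i_+(Q(1))$, $p_j=p_{j-1}+\varepsilon_j$, which stays in $\{0,\dots,n\}$. The number $r$ counts its passages between $0$ and $n$.

\begin{Corollary}\label{cor:stab}
Let $n\ge2$. Every walk with $qn$ steps $\pm1$ in $\{0,\dots,n\}$ is the index of a strongly stable real system. The strongly stable real systems with a given index form one connected domain, unless $p_0,p_{qn}\in\{0,n\}$. In that case the domains are distinguished by the winding class, and their number is given by Theorem~\ref{thm:real}(ii).

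In particular, the strongly stable gyroscopic systems $M\ddot x+G\dot x+Kx=0$, with real $M=M^\top\succ0$, $G=-G^\top$ and $K=K^\top$, form exactly
\[
\binom{n}{\lfloor n/2\rfloor}\ \text{ domains for odd }n,\qquad
\binom{n}{n/2}+\frac{1}{n/2+1}\binom{n}{n/2}\ \text{ for even }n .
\]
\end{Corollary}

\begin{proof}
The index and the winding class are locally constant. A walk, together with numbers $0<t_1<\dots<t_{qn}$, defines a real admissible pair with eigenvalues $\pm t_j$ and signs $\pm\varepsilon_j$. By Lemma~\ref{lem:sec} this pair has a real frame.

Perturbing $T$ in Lemma~\ref{lem:sd}(iii) joins any strongly stable system to one with simple eigenvalues. The $t_j$ range over a convex set. Over this set, the number of components of $\cI$ is constant, and they are distinguished by their winding classes when there are several. So local sections through the components of one fibre meet all components of the nearby fibres. This proves the first statement.

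For a gyroscopic system, take $P(t)=t^2M-\imath tG-K$, so that $q=1$ and $p_n=n$. Read backwards, $n-p_j$ is a nonnegative walk of $n$ steps starting at $0$. There are $\binom{n}{\lfloor n/2\rfloor}$ such walks. The walk with $K\succ0$ has $r=1$, and gives one domain. The walks with $K\prec0$ are the Dyck paths, which exist only for even $n$ and are counted by the Catalan number. They have $r=0$, so each gives two domains.
\end{proof}

The walks that give two domains are exactly those of the systems with $K\prec0$, which are stable only because of their gyroscopic forces; a class of such systems is studied in \cite{BLM}. The two domains are mirror images of each other.

\section{Examples}\label{sec:ex}

The examples are written in the variable $t$ of \eqref{cayley}, with $\Sigma=\left[\begin{smallmatrix}0&-\imath\\ \imath&0\end{smallmatrix}\right]$.

\medskip
\textbf{Example 1.}\quad Let $P(t)=t^2I+tg\Sigma-K$, with $g$ real and $K$ real symmetric. Its eigenvalues are $\pm1,\pm2$ exactly when
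\[
\det K=4,\qquad g^2=5-{\rm tr}\,K .
\]
For $K\succ0$ we have $4\le{\rm tr}\,K\le5$. The solution set is a sphere, in agreement with $q=r=1$. For $K\prec0$ we have ${\rm tr}\,K\le-4$. The solution set then consists of two sheets, $g\ge3$ and $g\le-3$, in agreement with $q=1$, $r=0$. Among complex systems the sheets are joined by congruence with $\diag(1,e^{\imath\varphi})$, $0\le\varphi\le\pi$.

\medskip
\textbf{Example 2.}\quad Let $P_\omega(t)=\prod_{j=1}^4(tI-\omega_j\Sigma)$, where $\omega$ is one of
\[
(1,2,3,4),\qquad(1,2,-3,-4),\qquad(-1,-2,-3,-4).
\]
The three systems are isospectral. For $t>0$ each has one negative eigenvalue on $(1,2)\cup(3,4)$ and none elsewhere, so $q=2$ and $r=0$. Along the imaginary axis each factor makes a quarter turn, whose direction is given by the sign of $\omega_j$. The three systems therefore make $1$, $0$ and $-1$ turns, up to a common sign, and represent the three components in Theorem~\ref{thm:real}.

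For the $3\times3$ systems $\diag(P_\omega,\,t^4+1)$, only the parity of the number of turns survives. The first and the third are joined by a real isospectral path, and the second is joined to neither. Unlike in Example 1, no real congruence exchanges the two components, because conjugation acts trivially on the fundamental group $\mathbb Z/2$.

\section{Conclusion}\label{sec:con}

We have determined the connected components of the isospectral sets of regular $*$-(anti)-palindromic systems, for arbitrary Jordan structure, and of real $\top$-palindromic systems of even degree with simple eigenvalues. In the complex case the signs and inertias are complete invariants. In the real case the winding class must be added, and it suffices. This yields the stability domains of real systems of even degree, and a connectedness theorem for quadratic $*$-palindromic updating with no spillover under a regularity assumption on the replaced eigenvectors. Real isospectral sets with multiple eigenvalues or odd degree, real anti-palindromic systems, and complex $\top$-palindromic systems are not treated here.

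\end{document}
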